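# A Local Trajectory Is Worth One Gradient: Limits of On-Device Denoising under Limited Client Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods in cross-device Federated Learning (FL) try to reduce partial-participation error on the device, by regularising, filtering or denoising the local optimisation trajectory. We prove that, in the worst case, none of them improves on sending a single gradient. We allow each client to run an arbitrary translation-equivariant procedure from the broadcast model, with any number of exact value and gradient queries. The server receives the entire trajectory and has unlimited memory. For $L$-smooth non-convex clients with heterogeneity $\sigma_g$ and initial gap $\Delta$, in a large population and in high dimension, every such method with bounded iterates needs
$$\Omega\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\sigma_g^2L\Delta}{M\varepsilon^4}\Big)$$
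rounds of $M$ clients to reach an $\varepsilon$-stationary point. Minibatch SGD matches this bound up to an absolute constant, whereas broadcasting one additional vector improves $\varepsilon^{-4}$ to $\varepsilon^{-3}$. The proof builds client objectives from solutions of the eikonal equation, whose gradient trajectories are straight lines.

## 1 Introduction

In cross-device FL (McMahan et al., 2017), a server trains a model using a small random sample of a very large population in each round. A typical device takes part about once. The sampled devices hold different data, so their updates disagree, and this disagreement dominates the error of FedAvg (Jhunjhunwala et al., 2022). MIFA (Gu et al., 2021) and FedVARP (Jhunjhunwala et al., 2022) compensate by caching one update per client, which is expensive at scale.

Howlader et al. (2025) argue that the dispersion of the updates can instead be reduced on the device. Their method, FedOAED, trains an autoencoder on the local trajectory and uses it to denoise the local model. The server and the broadcast are unchanged. They show that this refinement preserves the rate of FedAvg, and they support the improvement by experiment.

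Their proposal raises a general question. *Can any processing of the local trajectory improve the rate?* Existing lower bounds do not answer it, because smooth clients do admit a faster rate. A client that receives two consecutive models can return the difference of its gradients, and this gives $\varepsilon^{-3}$ in place of $\varepsilon^{-4}$ (Fang et al., 2018). A local trajectory also contains many gradient differences, and a good denoiser might be expected to use them.

We show that it cannot. The useful difference lies along the direction in which the *server* has moved, and a client cannot find that direction by itself. Our contributions are as follows.

- We determine the minimax number of rounds, up to an absolute constant, for all methods in which clients work from a single broadcast model (Theorem 5.3 and Corollary 5.5). The answer does not depend on the number of local steps. The class includes FedAvg, FedProx, FedOAED, MIFA and FedVARP, together with every other choice of denoiser or server optimiser.
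- We obtain a polynomial separation between broadcasting one vector and broadcasting two. Local queries, uplink bandwidth and server memory cannot replace the second vector.
- We introduce *straight-line clients*. They approximately average to a prescribed hard function, yet each client's gradient keeps its direction along its own descent path.
- We show that polynomial dimension suffices for linear-span methods, and for all methods if the oracle may make arbitrarily small errors (Theorem 5.4).

## 2 Related Work

**Lower bounds for particular methods.** Drori and Shamir (2020) prove $\varepsilon^{-4}$ lower bounds for SGD. Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026) prove lower bounds for Local SGD on convex problems. Charles and Konečný (2021) and Wang (2026) quantify the bias of families of local updates, chiefly on quadratics. These results fix the form of the update, so they do not apply to a learned denoiser.

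**Algorithm-independent lower bounds.** The $\varepsilon^{-4}$ bound of Arjevani et al. (2023) uses sample gradients that are not $L$-Lipschitz. For smooth samples their bound is $\varepsilon^{-3}$, as is the partial-participation bound of Patel et al. (2022). Mime (Karimireddy et al., 2021) attains that exponent by broadcasting extra vectors. Peng et al. (2026) settle the complexity of individually smooth finite sums when any component may be queried anywhere. All of these smooth models permit two-point variance reduction, so none can yield our bound.

**Techniques.** Chains hidden by random rotations come from Woodworth and Srebro (2016) and Carmon et al. (2020). Peng et al. (2026) also make each component only weakly informative about the next link. Controlling overlaps through an information recursion follows Simchowitz et al. (2018). We use the method of characteristics (Evans, 2010) and the interpolation of Kergin (1980). To our knowledge, using the eikonal equation to neutralise local computation is new.

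## 3 Preliminaries

There are $N$ clients with objectives $F_i:\mathbb R^d\to\mathbb R$. The goal is to find $\hat w$ with $\|\nabla F(\hat w)\|\le\varepsilon$, where $F=\frac1N\sum_iF_i$. We study the following class.

> **Algorithm 1: single-model method with parameters $(T,M,K,b)$.**
>
> For $t=0,\dots,T-1$:
> 1. The server chooses $w^{(t)}$ as any function of everything it has received.
> 2. A set of $M$ clients is drawn uniformly without replacement, independently of earlier rounds.
> 3. Each drawn client $i$, in turn, adaptively chooses $K$ displacements $u$. For each it observes $F_i(w^{(t)}+u)$ and $\nabla F_i(w^{(t)}+u)$ exactly.
> 4. During its visit the client may put up to $b$ arbitrary yes/no questions to the server. It then uploads its complete transcript.
>
> Finally the server outputs any function $\hat w$ of what it has received.

All maps are measurable and may use a shared random seed. A client's choices depend on $i$, $t$, the seed, its own observations and the server's replies. They do not depend directly on the coordinates of $w^{(t)}$. Thus, apart from $b$ bits, the local procedure commutes with translations. Some such condition is necessary, since otherwise the server could write a second vector into the low-order digits of $w^{(t)}$.

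The class contains local SGD, proximal steps, sharpness-aware steps, clipping, compression, and momentum or Adam restarted at each visit. It allows any server optimiser and any cache.

It also contains FedOAED. That method centres its snapshots at their mean, so its reconstruction and mixing commute with translations. Its loss weights and rollback gate use function values. Its relative-norm gate needs one scalar per refinement, the norm of the local model, which the $b$ bits supply to machine precision.

SCAFFOLD (Karimireddy et al., 2020) and Mime broadcast extra vectors and lie outside the class.

## 4 Straight-Line Clients

We work in units where the smoothness and the target accuracy are absolute constants. The construction has a heterogeneity level $\rho$ and consists of $J$ blocks of $n\ge2$ links. Put $N'=\lfloor N/2\rfloor$.

**The chain.** Fix the following $C^\infty$ functions on $\mathbb R$.

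- $\chi$ is even and non-increasing on $[0,\infty)$. It equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\chi'|\le2$.
- $\beta(s)=3(4+s)\chi(s/2)$. Thus $0\le\beta\le24$, $\beta'\ge-24$, $\beta'\ge0$ on $(-\infty,2]$, and $\beta'=3$ on $[-2,2]$.
- $\theta(0)=0$ and $0\le\theta'\le30$. The derivative $\theta'$ vanishes outside $[1,10]$, equals $30$ on $[2,6]$, is non-increasing on $[6,10]$, and has $\theta'(8)=8$.

For $z=(s,y)\in\mathbb R^n\times\mathbb R^{N'}$ define
$$H(z)=-\sum_{l=1}^n\theta(s_l)-\sum_{l=1}^n\chi\big(\|(s_{<l}-8\cdot\mathbf 1,\,y)\|\big)\,\beta(s_l),\qquad z^*=(8\cdot\mathbf 1,0).$$
Link $l$ becomes visible only when the earlier links are near $8$ and $y$ is small. Each coordinate of $y$ will carry one client's noise, so keeping $y$ small will require averaging over many clients. Let $A$ be the absolute constant of Lemma A.1, and assume $\rho\ge7A\sqrt n$.

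**The eikonal lift.** If $\|\nabla U\|$ is constant, then $\nabla^2U\,\nabla U=0$, and the gradient does not change along its own direction. We give client $j\le N'$ such a function, equal to $H$ on the hyperplane $y_j=0$. Let $e_j$ be the unit vector of $y_j$. For $z\in e_j^\perp$ put
$$p_j(z)=\nabla H(z)+\sqrt{\rho^2-\|\nabla H(z)\|^2}\;e_j,\qquad U_j\big(z+r\,p_j(z)\big)=H(z)+\rho^2r. \tag{1}$$
These lines do not cross in the slab $|y_j|<\rho/(4A)$. We flatten $U_j$ before they leave it, by setting
$$\Lambda_j=\Phi\circ U_j,\qquad \Phi(v)=-\int_v^\infty\chi(v'/\nu)\,dv',\qquad \nu=\frac{\rho^2}{20A},$$
and extending $\Lambda_j$ by a constant on each side of the slab. Lemma A.2 justifies this. It also shows that $\bar\Lambda=\frac1{N'}\sum_j\Lambda_j$ has nearly the same gradient as $H$.

**Joining blocks.** One block uses only $O(\rho^2)$ of the initial gap. To use a larger gap we connect $J$ blocks through switch coordinates $a\in\mathbb R^{J-1}$. Block $m$ is turned on by the gate
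$$\Gamma_m(a)=\chi\big(\|a_{<m}-8\rho\mathbf 1\|/\rho\big)\,\chi\big(a_m/(2\rho)\big),$$
with the second factor omitted for $m=J$. The closed supports of the gates are pairwise disjoint.

Let $\omega(0)=0$, and let $\omega'$ be the convolution of $v\mapsto-50\min\{(|v|-\frac32)_+,\,8\rho-v\}$ with a smooth even probability density on $[-\frac12,\frac12]$. Then $|\omega''|\le50$ and $\omega\ge-O(\rho^2)$. Moreover:

- $\omega'=0$ on $[-1,1]$, and $\omega'(v)=50(v-8\rho)$ for $v\ge6\rho$.
- For $v\le6\rho$ we have $\omega'(v)\le0$. This improves to $\omega'(v)\le-25$ if $|v|\ge2$, and to $\omega'(v)\le-\rho$ if $|v|\ge2\rho$.

On the *hidden space* $\Xi$ of vectors $\xi=(a,z_1,\dots,z_J)$, define
$$\Omega(\xi)=\sum_{m<J}\Big[\omega(a_m)-\Gamma_m(a)\,\chi(\|z_m-z^*\|)\,\beta(a_m)\Big].$$
The second term starts moving switch $m$ once block $m$ is solved.

**The clients.** Split $w=(x',x)$ into parts of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Given linear isometries $W,O_1,\dots,O_J$, write $\mathcal O\xi=(Wa,\sum_mO_mz_m)$. The hidden coordinates of $w$ are then $\mathcal O^\top w=(W^\top x',O_1^\top x,\dots,O_J^\top x)$.

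Let $h$ be the Huber function of radius $r_h=A\sqrt n+50$, given by $h(0)=0$ and $\nabla h(x)=x\min\{1,r_h/\|x\|\}$. Set $F_i(w)=\Psi_i(\mathcal O^\top w)+h_i(w)$, where
$$\begin{aligned}
&\Psi_j=\Omega+\tfrac N{N'}\textstyle\sum_m\Gamma_m(a)\Lambda_j(z_m), &&h_j=0 &&\text{for the \emph{line clients} } j\le N',\\
&\Psi_i=\Omega, &&h_i(w)=\tfrac N{N-N'}h(x) &&\text{for the \emph{confining clients} } i>N'.
\end{aligned}$$
Hence
$$F(w)=\Omega(\xi)+\sum_m\Gamma_m(a)\bar\Lambda(z_m)+h(x),\qquad \xi=\mathcal O^\top w. \tag{2}$$
The two kinds of client are kept separate because $\nabla h$ reveals $x$, which a line client must not learn.

## 5 Lower-Bound Analysis

This section states the results. The proofs are in Appendix A.

### 5.1 Setting and Assumptions

**Assumption 5.1 (Objectives).** Each $\nabla F_i$ is $L$-Lipschitz, $\|\nabla F_i(w)-\nabla F(w)\|\le\sigma_g$ for all $i$ and $w$, and $F(0)-\inf F\le\Delta$.

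**Assumption 5.2 (Bounded iterates).** Every broadcast, displacement and output of the method has norm at most $B_w$.

The bound $B_w$ may be any finite number. Howlader et al. (2025) also assume bounded iterates. Exact oracles are a special case of stochastic ones, so the lower bound holds under any bound on the local variance.

### 5.2 Main Result

**Theorem 5.3 (On-device processing does not help).** There are absolute constants $c,C>0$ with the following property. Suppose
$$\varepsilon\le c\min\{\sigma_g,\sqrt{L\Delta}\},\qquad T\le c\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\sigma_g^2L\Delta}{M\varepsilon^4}\Big),\qquad N\ge C\Big(M^2T^2+\frac{\sigma_g^2}{\varepsilon^2}\Big). \tag{3}$$
For all $K$, $b$ and $B_w$ there is a $d_0$ such that, if $d\ge d_0$, every single-model method satisfying Assumption 5.2 has an instance satisfying Assumption 5.1 on which
$$\Pr\big(\|\nabla F(\hat w)\|>\varepsilon\big)\ge\tfrac23 .$$

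The number of local queries, the side information and the radius affect only $d_0$. Our proof gives a very large $d_0$, because exact arithmetic can amplify tiny overlaps with hidden directions. In two natural settings this cost disappears.

Call a method *linear-span* if its broadcasts and output lie in the span of the gradients from earlier rounds, and each displacement lies in the span of the earlier gradients of the same visit.

**Theorem 5.4 (Polynomial dimension).** Under (3), the conclusion of Theorem 5.3 also holds in the following cases.

1. The method is linear-span and $d\ge CN(1+L\Delta/\sigma_g^2)$. No bound on $K$, $b$ or $B_w$ is needed.
2. The method satisfies Assumption 5.2, each oracle answer may be perturbed adversarially by at most $\eta>0$, and $d\ge(1+b)\,\mathrm{poly}(N,K,B_w,L,\Delta,\sigma_g,1/\varepsilon,1/\eta)$.

**Corollary 5.5 (Minimax rate and separation).** For $\varepsilon$ as in (3), and for sufficiently large $N$ and $d$, the number of rounds that single-model methods with bounded iterates need to succeed with probability $2/3$ is
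$$\Theta\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\sigma_g^2L\Delta}{M\varepsilon^4}\Big).$$
It is attained with $K=1$ and $b=0$. If the server also broadcasts its previous model, then $K=2$ suffices for
$$O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\sigma_gL\Delta}{M\varepsilon^3}+\frac{\sigma_g^2}{M\varepsilon^2}\Big)$$
rounds, with stateless clients and $O(d)$ server memory.

**Remark 5.6.** The two upper bounds are known (Ghadimi and Lan, 2013; Fang et al., 2018). For $M\le\sigma_g/\varepsilon$, our lower bound shows that the second vector saves a factor of order $\min\{\sigma_g/\varepsilon,\,L\Delta/\varepsilon^2\}$ over every single-model method.

## 6 Conclusion and Future Work

Under smoothness and bounded heterogeneity, a whole local trajectory is worth no more than its first gradient. The participation term in the rate of FedAvg therefore cannot be improved by on-device denoising. A faster rate is compatible with stateless clients and $O(d)$ server memory, but the server has to tell the clients a direction.

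**Limitations and Future Work.** The result concerns worst-case instances and does not contradict gains on particular datasets. The population is large enough that clients rarely return, and caches can help when they do. Procedures that move along $w^{(t)}$ itself, such as decoupled weight decay, are outside the class. It remains open whether Theorem 5.3 holds in polynomial dimension, and what the rate becomes when the client Hessians are nearly equal.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.
- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming* 184.
- Charles and Konečný (2021). Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*.
- Drori and Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.
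- Evans (2010). *Partial Differential Equations*, 2nd edition. AMS.
- Fang, Li, Lin and Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Ghadimi and Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23.
- Glasgow, Yuan and Ma (2022). Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*.
- Gu, Huang, Zhang and Huang (2021). Fast federated learning in the presence of arbitrary device unavailability. *NeurIPS*.
- Howlader, Chen, Xie and Liu (2025). FedOAED: Federated on-device autoencoder denoiser for heterogeneous data under limited client availability. arXiv:2512.17986.
- Jhunjhunwala, Sharma, Nagarkatti and Joshi (2022). FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*.
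- Karimireddy et al. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.
- Karimireddy et al. (2021). Breaking the centralized barrier for cross-device federated learning. *NeurIPS*.
- Kergin (1980). A natural interpolation of $C^K$ functions. *Journal of Approximation Theory* 29.
- McMahan, Moore, Ramage, Hampson and Agüera y Arcas (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Patel, Wang, Woodworth, Bullins and Srebro (2022). Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*.
- Patel, Islamov, Stich, Lucchi, Gorbunov and Wang (2026). What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
- Peng, Tang and Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
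- Simchowitz, El Alaoui and Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Wang (2026). Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057.
- Woodworth and Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Woodworth, Patel and Srebro (2020). Minibatch vs Local SGD for heterogeneous distributed learning. *NeurIPS*.

## Appendix Overview

Appendix A.1 defines a growing subspace that records what the server has discovered. Appendix A.2 verifies the construction, shows that this subspace grows slowly, and supplies two probabilistic tools. Appendix A.3 shows that every method stays close to the subspace.

## A Proofs

### A.1 Basic Notation

The letters $c,C$ denote absolute constants, $D=\dim\Xi$, and $\Pi_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$.

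Fix a schedule in which no client appears twice, and a rounding level $\gamma\in[0,1]$. To any sequence of broadcasts we attach a *current block* $m$ and a subspace $E\subseteq\mathbb R^{n+N'}$, starting from $m=1$ and $E=\{0\}$. The *discovered subspace* is
$$\mathcal V=\{\xi:\ a_k=0\text{ for }k\ge m,\ \ z_m\in E,\ \ z_k=0\text{ for }k>m\}.$$
Round $t$ updates these objects as follows.

1. The *anchor* $\hat\xi$ is $\Pi_{\mathcal V}\mathcal O^\top w^{(t)}$, with each coordinate rounded towards zero to a multiple of $\gamma/\sqrt D$. There is no rounding if $\gamma=0$. Let $\hat z$ be the $m$-th block of $\hat\xi$.
2. A line client $j$ of this round is assigned the vector $p_j=p_j(\hat z)$. Its subspace $\mathcal V_j$ is defined like $\mathcal V$, with $\mathbb Rp_j$ in place of $E$. A confining client $i$ is assigned $\mathcal V_i=\mathcal V$.
3. After the round, the vectors $p_j$ are added to $E$. If some vector of $E$ now has $s_n\ne0$, the block is *cleared* and $(m,E)$ becomes $(m+1,\{0\})$.

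Step 2 is well defined. Since $\nabla_yH$ is a multiple of $y$ and rounding preserves zeros, the $y$-part of $\hat z$ is supported on clients of earlier rounds. Hence $\hat z\in e_j^\perp$. Note also that $\mathcal V$ only grows, and that it contains the subspaces $\mathcal V_i$ of all earlier rounds.

### A.2 Auxiliary Lemmas

**Lemma A.1 (Chain).**

(a) For an absolute constant $A\ge1$, we have $|H|\le An$ and $\|\nabla H\|\le A\sqrt n$, and each of $\|\nabla^2H\|$, $|\partial_{s_l}H|$ and $\|\nabla_yH\|$ is at most $A$. Also, $\nabla_yH$ is a multiple of $y$.

(b) If $s_l=\dots=s_n=0$, then $\partial_{s_k}H=0$ for $k>l$. If in addition $l\ge2$ and $\partial_{s_l}H\ne0$, then $s_{l-1}>6$ and $\|y\|<2$.

(c) Let $\lambda\ge0$, with $\lambda=0$ unless $\|z-z^*\|<2$. If $\|z+\nabla H(z)+\lambda(z-z^*)\|\le\frac12$, then $\|z-z^*\|\le\frac12$.

*Proof.* The $l$-th product in $H$ is supported where $|s_l|\le4$, and all later products where $|s_l-8|\le2$. Their closed supports are therefore disjoint. Each product is bounded together with its first two derivatives, and is radial in $y$. The first sum is separable. This gives (a), and (b) follows from the same support conditions.

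For (c), note that when $s\ge6$, the number $s-\theta'(s)$ has the sign of $s-8$ and modulus at least $|s-8|$.

Suppose some $s_l<6$, and take the first such $l$. Then $\lambda=0$, and only the $l$-th product can be non-zero near $z$. In the variables $(s_{<l},y)$, its contribution to $\nabla H$ is a non-negative multiple of $(s_{<l}-8\cdot\mathbf 1,y)$. Hence $\|(s_{<l}-8\cdot\mathbf 1,y)\|\le\frac12$, and the factor $\chi$ equals $1$.

The $l$-th coordinate of $z+\nabla H$ is then $s_l-\theta'(s_l)-\beta'(s_l)$. On $(-\infty,-2]$, $[-2,2]$, $[2,4]$ and $[4,6)$ this is at most $-2$, $-1$, $-2$ and $-24$ respectively, a contradiction.

So all $s_l\ge6$ and all products vanish. Each coordinate of $z+\nabla H$ now has the sign of the corresponding coordinate of $z-z^*$ and at least its modulus, which proves (c). ∎

**Lemma A.2 (Straight lines).** Each $\Lambda_j$ is a well-defined $C^\infty$ function with $-\rho^2/5\le\Lambda_j\le0$, $\|\nabla\Lambda_j\|\le\rho$ and $\|\nabla^2\Lambda_j\|\le46A$. For all $z\in e_j^\perp$ and $r\in\mathbb R$,
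$$\nabla\Lambda_j\big(z+rp_j(z)\big)\in\mathbb R\,p_j(z). \tag{4}$$
Moreover, for every $z=(s,y)$,
$$\|\nabla\bar\Lambda(z)\|\le A\sqrt n+\frac\rho{\sqrt{N'}},\qquad \|\nabla\bar\Lambda(z)-\nabla H(z)\|\le\frac{\rho+47A\|y\|}{\sqrt{N'}}. \tag{5}$$

*Proof.* Drop the index $j$. On $e^\perp$ we have $\nabla H\in e^\perp$ and $\|\nabla H\|\le\rho/7$. Put $\alpha=(\rho^2-\|\nabla H\|^2)^{1/2}$. Then $\alpha\ge0.98\rho$ and $\|\nabla\alpha\|\le A/5$. So $p$ is $2A$-Lipschitz, and $\mu=\nabla H/\alpha$ is $(2A/\rho)$-Lipschitz with $\|\mu\|\le\frac15$.

For $|v|<\rho/(4A)$, the map $z\mapsto z+v\mu(z)$ is the identity plus a $\frac12$-contraction, hence a diffeomorphism of $e^\perp$. Every point $X$ of the slab, at height $v$, is therefore uniquely of the form
$$X=\pi+r\,p(\pi),\qquad \pi\in e^\perp,\quad r=v/\alpha(\pi).$$
The map $X\mapsto\pi$ is smooth, and its derivative has norm at most $3$.

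Since $\|p\|=\rho$, we have $\langle p,dp\rangle=0$. Thus
$$\langle p,dX\rangle=\langle\nabla H,d\pi\rangle+\rho^2dr=dU .$$
So $\nabla U=p(\pi)$ and $\|\nabla^2U\|\le6A$.

We have $|H|\le An\le\nu/2$. If $|v|\ge\rho/(8A)$, then $\rho^2|r|\ge\frac52\nu$, so $|U|\ge2\nu$ and $U$ has the sign of $v$. Hence $\Phi\circ U$ is constant near each face of the slab, and its extension is smooth.

Its gradient is $\chi(U/\nu)\,p(\pi)$ in the slab and zero outside. This gives (4). Its Hessian has norm at most $6A+2\rho^2/\nu=46A$, and $-4\nu\le\Phi\le0$.

The first bound in (5) follows from the gradient formula and the orthonormality of the $e_j$. For the second, let $z^j$ be $z$ with $y_j$ set to zero. Then $\nabla\Lambda_j(z^j)=\nabla H(z^j)+\alpha_je_j$ with $0\le\alpha_j\le\rho$. The two Hessian bounds give
$$\|\nabla\Lambda_j(z)-\nabla H(z)-\alpha_je_j\|\le47A|y_j| .$$
Averaging over $j$ completes the proof. ∎

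**Lemma A.3 (The instance).** Let $N\ge C\rho^2$. For any isometries, each $\nabla F_i$ is $C$-Lipschitz, $\|\nabla F_i-\nabla F\|\le C\rho$, and $F(0)-\inf F\le C(n+(J-1)\rho^2)$. If $\|\nabla F(w)\|\le\frac14$, then $\|z_J-z^*\|\le\frac12$.

*Proof.* Take $C$ large enough that $(\rho+47Ar_h)/\sqrt{N'}\le\frac14$.

*Smoothness and heterogeneity.* Near any point at most one gate is non-zero. The derivatives of $\Gamma_m$ of orders $0,1,2$ are $O(1),O(\rho^{-1}),O(\rho^{-2})$, and those of $\Lambda_j$ are $O(\rho^2),O(\rho),O(1)$. The product rule gives smoothness. All clients share $\Omega$, and the other terms have gradients of norm $O(\rho)$.

*Gap.* If $J=1$, then $F=h+\bar\Lambda$, and $\bar\Lambda$ is Lipschitz with constant at most $r_h$. So the gap is at most $r_h^2/2\le Cn$. If $J>1$, then $F(0)\le0$ and $F\ge-CJ\rho^2$.

*Stationary points.* Let $\|\nabla F(w)\|\le\frac14$. Let $m$ be the first index with $a_m<6\rho$, or $m=J$ if there is none. Only $\Gamma_m$ can be non-zero near $w$, and in (2) it multiplies a non-positive quantity. So $\nabla_{a_{<m}}F$ equals $a_{<m}-8\rho\mathbf 1$ times a scalar that is at least $50$. The first factor of $\Gamma_m$ therefore equals $1$ near $w$.

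Suppose $m<J$. If $|a_m|\ge2\rho$, then $\partial_{a_m}F\le-\rho+\rho/5$. If $2\le|a_m|<2\rho$, then $\partial_{a_m}F\le-25+24$. Both are impossible, so $|a_m|<2$.

Whether or not $m<J$, we now have $\Gamma_m=1$ near $w$, and
$$\nabla_xF=\nabla h(x)+O_m\big(\nabla\bar\Lambda(z_m)+\lambda(z_m-z^*)\big).$$
Here $\lambda$ is as in Lemma A.1(c), and $\lambda\|z_m-z^*\|\le48$. By (5), $\|x\|\ge r_h$ would give $\|\nabla_xF\|>1$. Hence $\|x\|<r_h$ and $\nabla h(x)=x$.

Apply $O_m^\top$, and use (5) to replace $\nabla\bar\Lambda$ by $\nabla H$ at a cost of $\frac14$. Lemma A.1(c) gives $\|z_m-z^*\|\le\frac12$. If $m<J$, this forces $\partial_{a_m}F=\omega'(a_m)-3\le-3$. So $m=J$. ∎

**Lemma A.4 (Slow progress).** For any sequence of broadcasts, clearing a block takes more than $(n-1)\max\{1,\rho^2/(9A^2M)\}$ rounds.

*Proof.* Say that link $l$ is *touched* in the first round in which some $p_j$ of the current block has a non-zero $s_l$-coordinate. All clients of a round share the same $\hat z$. By Lemma A.1(b), links are touched in order, at most one per round.

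Consider the round in which link $l\ge2$ is touched. Let $z=\sum_j\lambda_jp_j\in E$ be the vector that was rounded to $\hat z$. By Lemma A.1(b) and $\gamma\le1$, it has $s_{l-1}>6$ and $\|y\|<3$.

Let $I$ be the set of line clients from the round that touched link $l-1$ up to, but excluding, the present round. The vectors $p_j$ that precede $I$ vanish in coordinate $s_{l-1}$ and in the coordinates $y_I$. By (1), Lemma A.1(a) and Cauchy–Schwarz,
$$6<s_{l-1}\le A\sqrt{|I|}\,\|\lambda_I\|,\qquad 3>\|y_I\|\ge\big(\tfrac\rho2-A\sqrt{|I|}\big)\|\lambda_I\| .$$
If $A\sqrt{|I|}\le\rho/3$, the second inequality gives $\|\lambda_I\|<18/\rho$, which contradicts the first. So $|I|>\rho^2/(9A^2)$. Each round supplies at most $M$ clients, and summing over $l=2,\dots,n$ proves the claim. ∎

**Lemma A.5 (Invariance).** At every visit, $\nabla\Psi_i(\xi)\in\mathcal V_i$ for all $\xi\in\hat\xi+\mathcal V_i$.

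*Proof.* We first check that $\|z_m-z^*\|\ge2$. For a confining client, $z_m$ has $s_n=0$. For a line client, $z_m=\hat z+rp_j$ has $|y_j|\ge|r|\rho/2$ and $|s_n|\le A|r|$. So either $|y_j|\ge2$ or $|s_n|\le1$.

Hence $\chi(\|z_m-z^*\|)$ and its gradient vanish. Since $a_k=0$ for $k\ge m$, the gates $\Gamma_k$ with $k>m$ vanish near $\xi$, the gate $\Gamma_m$ is locally constant in $a_m$, and $\omega'(a_k)=0$ for $k\ge m$.

The derivatives of $\Psi_i$ in $a_k$ for $k\ge m$, and in $z_k$ for $k>m$, are therefore zero. The derivative in $z_m$ is zero for a confining client. For a line client it is a multiple of $p_j$, by (4). ∎

**Lemma A.6 (Few bits do not reveal a direction).** Let $d\ge8D$. Let $W,O_1,\dots,O_J$ be independent uniformly random isometries, and let $Z$ be independent of them. For each $\kappa$ in a finite set $\mathcal K$, let $\mathcal U_\kappa$ be a product of subspaces of the $J+1$ factors of $\Xi$. Let $v_\kappa$ be a function of $Z$ and $\mathcal O|_{\mathcal U_\kappa}$, with $\|v_\kappa\|\le B$. Then for any random $\kappa$, with arbitrary dependence on $\mathcal O$ and $Z$,
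$$\mathbb E\exp\Big(\frac d{16B^2}\big\|(I-\Pi_{\mathcal U_\kappa})\mathcal O^\top v_\kappa\big\|^2\Big)\le|\mathcal K|\,2^D .$$

*Proof.* Bound the exponential by its sum over $\mathcal K$. Fix $\kappa$, and condition on $Z$ and $\mathcal O|_{\mathcal U_\kappa}$. The remaining parts of the isometries are independent, and each is uniform into a space of dimension $d'\ge d/4$.

A factor with $D'$ remaining dimensions contributes at most $B^2X$ to the squared norm. Here $X$ is the squared norm of $D'$ coordinates of a uniform unit vector in $\mathbb R^{d'}$. Multiplying $X$ by an independent chi-squared variable with $d'$ degrees of freedom gives a chi-squared variable with $D'$ degrees of freedom. By Jensen's inequality, $\mathbb Ee^{d'X/4}\le2^{D'/2}$. Now multiply over the factors. ∎

The last lemma concerns the random field
$$\zeta(w)=e^{-\|w\|^2/2}\sum_{k\ge0}\frac{\langle G_k,w^{\otimes k}\rangle}{\sqrt{k!}},$$
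where the tensors $G_k$ have independent standard Gaussian entries. Its covariance is $e^{-\|w-w'\|^2/2}$, so its law is translation invariant. Its reproducing kernel Hilbert space $\mathcal H$ contains $e^{-\|u\|^2/2}P(u)$ for every polynomial $P=\sum_k\langle P_k,u^{\otimes k}\rangle$, with squared norm at most $\sum_kk!\,\|P_k\|_F^2$.

**Lemma A.7 (Gaussian field).** Let $B\ge1$. The constants below do not depend on $d$.

(a) The expected $C^2$-norm of $\zeta$ on the ball of radius $4B$, measured in operator norms, is at most $C_B\sqrt d$.

(b) Let $u_1,\dots,u_q$, with $q\le K$, have norm at most $B$. Let $S$ be the ball of radius $B$ in their span. For a $C^\infty$ function $\varphi$, let $[\varphi]$ be the least norm of an element of $\mathcal H$ having the same values and gradients as $\varphi$ at these points. Then
$$[\varphi]\le C_{K,B}\,\big\|(\varphi,\nabla\varphi)|_S\big\|_{C^{2K}} ,$$
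where derivatives are taken along $S$.

(c) Let $g_0,g_1$ be $C^1$ functions with $\varphi=g_1-g_0$ smooth. Let $\mathsf P_k$ be the law of the transcript of $q$ adaptive value and gradient queries to $g_k+\tau\zeta/\sqrt d$. Then
$$\mathrm{KL}(\mathsf P_1\|\mathsf P_0)\le\frac d{2\tau^2}\,\mathbb E_{\mathsf P_1}[\varphi]^2 .$$

*Proof.* (a) For unit vectors, $\|\bigotimes_lx_l-\bigotimes_lx_l'\|^2\le\sum_l\|x_l-x_l'\|^2$. The Sudakov–Fernique comparison therefore bounds the expected operator norm of $G_k$ by $k\sqrt d$ for $k\ge1$. Differentiate the series twice, and use the convergence of $\sum_kk^3(4B)^k/\sqrt{k!}$.

(b) List each point twice, as $x_0,\dots,x_{2q-1}$. For a smooth scalar or vector function $g$ on $S$, set
$$g^{[0]}=g,\qquad g^{[k+1]}(x)=\int_0^1Dg^{[k]}\big(x_k+v(x-x_k)\big)\,dv .$$
Then $g^{[k]}(x)=g^{[k]}(x_k)+g^{[k+1]}(x)[x-x_k]$. Iterating this identity gives
$$g(x)=\sum_{k<2q}g^{[k]}(x_k)[x-x_{k-1},\dots,x-x_0]+g^{[2q]}(x)[x-x_{2q-1},\dots,x-x_0].$$
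The remainder vanishes to second order at each $u_l$. So the sum is a polynomial that matches $g$ and $Dg$ at these points. Its coefficients have Frobenius norm at most $C_{K,B}\|g\|_{C^{2K}}$, because $\dim S\le K$.

Let $\Pi$ project onto the span of $S$, and put $\psi=e^{\|u\|^2/2}\varphi$. Let $P^{\parallel}$ and $P^{\perp}$ be the polynomials obtained from $\psi|_S$ and $(I-\Pi)\nabla\psi|_S$. Then
$$P(u)=P^{\parallel}(\Pi u)+\langle P^{\perp}(\Pi u),(I-\Pi)u\rangle$$
matches $\psi$ and $\nabla\psi$ at every $u_l$. The function $e^{-\|u\|^2/2}P(u)$ is the required element of $\mathcal H$.

(c) Repeated queries add nothing, so discard them. Values and partial derivatives at distinct points are linearly independent functionals on $\mathcal H$, since polynomials can interpolate any such data. Orthonormalise them in the order observed, obtaining $\ell_1,\ell_2,\dots$.

Given the past, $\ell_k(\zeta)$ is standard Gaussian. The $k$-th transformed observation is therefore Gaussian with variance $\tau^2/d$ under both laws, and the two means differ by $\ell_k(\varphi)$. By the chain rule, the divergence equals $\frac d{2\tau^2}\mathbb E_{\mathsf P_1}\sum_k\ell_k(\varphi)^2$. Bessel's inequality, applied to any interpolant, bounds the sum by $[\varphi]^2$. ∎

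### A.3 Proofs of the Main Results

**Proof of Theorem 5.3.**

**Step 1 (parameters).** For a small absolute constant $c_1$, put
$$\rho=\frac{c_1\sigma_g}\varepsilon,\qquad k_0=\frac{c_1L\Delta}{\varepsilon^2},\qquad n=\Big\lfloor\min\Big\{k_0,\frac{\rho^2}{49A^2}\Big\}\Big\rfloor,\qquad J=\Big\lceil\frac{k_0}{\rho^2}\Big\rceil .$$
By (3), $n\ge2$. Also $n+(J-1)\rho^2\le2k_0$ and $Jn\ge k_0/(98A^2)$.

Replace each $F_i$ by $w\mapsto8\varepsilon\ell\,F_i(w/\ell)$, where $\ell=C\varepsilon/L$ with $C$ large. For small $c_1$, this turns the bounds of Lemma A.3 into Assumption 5.1. It still does so after each $F_i$ is perturbed by at most $\frac18$ in $C^2$. Gradient norm $\frac18$ becomes $\varepsilon$. From now on we use the unscaled units, and let $B\ge1$ bound the iterates in those units.

A client appears twice with probability at most $M^2T^2/N\le0.1$. Fix a schedule without repeats. By Lemma A.4 and (3), with $c$ small, block $J$ is never cleared within $T$ rounds. Hence

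$$\text{every vector of the final subspace }\mathcal V\text{ has }s_n=0\text{ in block }J. \tag{6}$$

**Step 2 (random instance).** Draw the isometries uniformly and independently. Give client $i$ the objective
$$\tilde F_i(w)=F_i(w)+\frac\tau{\sqrt d}\,\chi\Big(\frac{\|w\|}{2B}\Big)\zeta_i(w),$$
where the $\zeta_i$ are independent copies of $\zeta$. By Lemma A.7(a) and Markov's inequality, we can choose $\tau=\tau(N,B)>0$ so that all $N$ perturbations have $C^2$-norm at most $\frac18$ with probability at least $0.9$. The cutoff does not affect any query.

Let $\mathsf P$ be the joint law of $\mathcal O$, the seed and the history of the run. Below, $C_*$ denotes constants that may depend on every parameter except $d$ and the rounding level $\gamma\in(0,1]$. They do not depend on the method or on the schedule.

**Step 3 (ideal run).** For a visit by client $i$ in round $t$, define
$$F_i^\circ(u)=\Psi_i\big(\hat\xi+\Pi_{\mathcal V_i}\mathcal O^\top u\big)+h_i(w^{(t)}+u).$$
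Let $\mathsf Q$ be the law obtained when each displacement $u$ is answered with the value and gradient of $F_i^\circ(u)+\tau\zeta_i(u)/\sqrt d$.

We monitor two kinds of vector, each paired with a subspace $\mathcal U$.

- Each broadcast, and the output, is paired with the current $\mathcal V$.
- In each visit we apply Gram–Schmidt to the displacements, taking the zero vector when a displacement is dependent on the earlier ones. The resulting vectors are paired with $\mathcal V_i$.

List these $T+1+MTK$ vectors in time order as $v_1,v_2,\dots$. Define the *residual* of $v_q$ by $R_q=\|(I-\Pi_{\mathcal U})\mathcal O^\top v_q\|$.

**Step 4 (residuals in the ideal run).** Let the label $\kappa$ list all anchors and all yes/no replies produced before $v_q$. It ranges over a finite set $\mathcal K$ whose size does not depend on $d$. It determines the current block, the vectors $p_j$ and the relevant subspaces.

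Fix the label. Under $\mathsf Q$, the answers received by a line client depend only on its displacements, its field and $\mathcal O|_{\mathcal V_j}$. Here we use $h_j=0$. The client does not see $w^{(t)}$, so its displacements are functions of the seed, its field and $\mathcal O|_{\mathcal V_j}$.

By induction on the rounds, the broadcasts, the output and the displacements of confining clients are functions of the seed, the fields and $\mathcal O|_{\mathcal V}$. Lemma A.6 therefore gives
$$\mathbb E_{\mathsf Q}\exp\Big(\frac{d\,R_q^2}{16B^2}\Big)\le|\mathcal K|\,2^D . \tag{7}$$

**Step 5 (divergence between the runs).** Condition on $\mathcal O$, the seed and the history before a visit. The client is new and the law of its field is translation invariant. So Lemma A.7(c) applies with
$$\varphi(u)=F_i(w^{(t)}+u)-F_i^\circ(u)=\Psi_i(X(u))-\Psi_i(X^\circ(u)),$$
where $X(u)=\mathcal O^\top(w^{(t)}+u)$ and $X^\circ(u)=\hat\xi+\Pi_{\mathcal V_i}\mathcal O^\top u$. By Lemma A.5, the projection drops out of the gradient:
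$$\nabla\varphi(u)=\mathcal O\big[\nabla\Psi_i(X(u))-\nabla\Psi_i(X^\circ(u))\big]. \tag{8}$$

Restrict the affine map $X-X^\circ$ to the span of the displacements queried so far. Its constant part has norm at most $\gamma$ plus the residual of $w^{(t)}$. Its linear part has norm at most the sum of the residuals of the Gram–Schmidt vectors.

The function $\Psi_i$ is $C^\infty$ on a space that does not depend on $d$. Its arguments stay in a fixed ball, and $\|\mathcal O\|\le\sqrt J$. So the $C^{2K}$-norm of $(\varphi,\nabla\varphi)|_S$ is at most $C_*$ times the sum of $\gamma$ and these residuals. By Lemma A.7(b), the same holds for $[\varphi]$.

Let $\mathrm{KL}_q$ be the divergence of $\mathsf P$ from $\mathsf Q$ up to the moment when $v_q$ is chosen. Lemma A.7(c) and the chain rule over visits give
$$\mathrm{KL}_q\le C_*\,d\,\Big(\gamma^2+\sum_{q'<q}\mathbb E_{\mathsf P}R_{q'}^2\Big). \tag{9}$$

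**Step 6 (residuals in the real run).** Apply the entropy inequality $\mathbb E_{\mathsf P}Y\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^Y$ to $Y=dR_q^2/(16B^2)$. By (7) and (9),
$$\mathbb E_{\mathsf P}R_q^2\le C_*\Big(\gamma^2+\frac{\log|\mathcal K|+D}d+\sum_{q'<q}\mathbb E_{\mathsf P}R_{q'}^2\Big).$$
The number of monitored vectors does not depend on $d$ or $\gamma$. Induction on $q$ therefore gives, with a larger $C_*$,
$$\mathbb E_{\mathsf P}R_q^2\le C_*\Big(\gamma^2+\frac{\log|\mathcal K|+D}d\Big).$$
Choose $\gamma$ small, and then $d_0$ large, so that the right side is at most $0.1$. The output then has residual at most $1$ with probability at least $0.9$.

**Step 7 (conclusion).** On that event, (6) shows that block $J$ of $\mathcal O^\top\hat w$ has $|s_n|\le1$. Lemma A.3 gives $\|\nabla F(\hat w)\|>\frac14$. If the perturbations are also small, the average $\tilde F$ of the perturbed objectives has $\|\nabla\tilde F(\hat w)\|>\frac18$.

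With probability at least $0.7$ over the instance, the schedule and the seed, the instance is admissible and the method fails. Hence some fixed admissible instance makes the method fail with probability at least $0.7$. ∎

**Proof of Theorem 5.4.** Use Step 1 above and the unperturbed objectives.

(1) Take $\gamma=0$, and give the $O_m$ mutually orthogonal ranges, so that $\mathcal O$ is an isometry. This is possible because $D=O(JN)$.

We claim that each broadcast lies in $\mathcal O\mathcal V$, and that every gradient of a visit lies in $\mathcal O\mathcal V_i$. If the earlier gradients of the visit lie in $\mathcal O\mathcal V_i$, so does the next displacement. Lemma A.5 then applies to the next gradient. For a confining client, the extra term is a multiple of $(0,x)$, which also lies in $\mathcal O\mathcal V$. The claim follows by induction.

Thus $\hat w\in\mathcal O\mathcal V$. By (6) and Lemma A.3, the method fails whenever no client appears twice.

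(2) Draw the isometries at random. The adversary answers with the value and gradient of $F_i^\circ$ whenever they are within the permitted error, and truthfully otherwise.

Consider the ideal run with $\tau=0$. By (7), all residuals are at most $\gamma$ with probability at least $0.9$ once
$$d\ge CB^2\gamma^{-2}\big(\log|\mathcal K|+D+\log(MTK+2)\big).$$
Here $\log|\mathcal K|\le CTD\log(2BD/\gamma)+CMT(b+1)$.

On the relevant ball, $\Psi_i$ has polynomially bounded first and second derivatives. By the formula for $\varphi$ and (8), every ideal answer is then within a polynomial multiple of $\gamma$ of the truth. Taking $1/\gamma$ polynomially large makes all these answers permitted. On this event the real run equals the ideal run, and we conclude as in Step 7. ∎

**Proof of Corollary 5.5.** The lower bound is Theorem 5.3.

Minibatch SGD with step $\eta\le1/L$ satisfies
$$\frac1T\sum_t\mathbb E\|\nabla F(w^{(t)})\|^2\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma_g^2}M$$
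(Ghadimi and Lan, 2013). Take $\eta=\min\{1/L,\,M\varepsilon^2/(6L\sigma_g^2)\}$ and $T=\lceil12\Delta/(\eta\varepsilon^2)\rceil$. By Markov's inequality, a uniformly random iterate succeeds with probability at least $2/3$. The iterates are bounded independently of $d$, because $\|\nabla F_i(w)\|\le\sigma_g+\sqrt{2L\Delta}+L\|w\|$.

With two models we use the estimator of Fang et al. (2018). Take $I=\lceil150L\Delta/\varepsilon^2\rceil$ normalised steps of length $\ell=\varepsilon/(30L)$, and put $q=\lceil\sigma_g/\varepsilon\rceil$. Every $q$ steps, estimate the gradient afresh from at least $900q^2$ visits. At the other steps, update the estimate by the average of at least $q$ clients' gradient differences between consecutive models.

The error $e_k$ of the estimate is a sum of martingale differences, so $\mathbb E\|e_k\|^2\le2\varepsilon^2/900$. Smoothness gives
$$\frac1I\sum_k\mathbb E\|\nabla F(w_k)\|\le\frac\Delta{\ell I}+2\max_k\mathbb E\|e_k\|+\frac{L\ell}2\le\frac\varepsilon3 .$$
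A uniformly random iterate again succeeds with probability at least $2/3$. The number of rounds is at most $I\lceil q/M\rceil+\lceil I/q\rceil\lceil900q^2/M\rceil$, which is of the stated order. ∎
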